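# Robust Generation Dispatch with Curtailment Caps Is $\Sigma_2^p$-Complete for a Single Renewable Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preparatory cap on renewable output limits real-time curtailment, but it makes the uncertainty set of robust generation dispatch decision-dependent. Chen and Wei proposed this model with an algorithm that stops after finitely many iterations. This paper shows how little that guarantee can be improved. With unit uncertainty budgets and piecewise-linear re-dispatch costs, the model without caps is a linear program of polynomial size on any network. With caps, it is $\Sigma_2^p$-complete for one bus, one renewable generator and two thermal units, when the horizon and the binary-encoded data are the input. With many renewable generators on one bus and polynomially bounded data, it is $\Sigma_2^p$-hard to approximate within some constant factor. Hence no polynomial-time algorithm solves it, even with free calls to a mixed-integer solver, unless the polynomial hierarchy collapses. We also give an unconditional bound for one renewable generator and $T$ periods. A master problem whose scenarios stay in the uncertainty set and move with the caps at a bounded rate can need $2^{\Omega(T)}$ scenarios to certify an inverse-polynomial relative gap.

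## Nomenclature

| Symbol | Meaning |
|---|---|
| C&CG, AC&CG | Column-and-constraint generation, adaptive C&CG |
| DDU | Decision-dependent uncertainty |
| RG, RGD | Renewable generator, robust generation dispatch |
| $N_w,\ T$ | Numbers of RGs and periods |
| $W^e_{jt},\ h_{jt}$ | Forecast of RG $j$ in period $t$, half-width of its interval |
| $\Gamma_S,\ \Gamma_T$ | Spatial and temporal budgets |
| $\gamma_j,\ \hat\gamma_j$ | Preparatory and real-time curtailment cost coefficients |
| $x=(p,r^\pm)$ | Thermal outputs and reserves |
| $\xi_{jt},\ \hat\xi_{jt}$ | Preparatory cap, real-time curtailment |
| $y_t$ | Total capped RG output minus its forecast in period $t$ |

## I. Introduction

A power system with much wind and solar generation cannot always absorb the available output. Chen and Wei [1] therefore let the operator announce an upper limit for each RG in the pre-dispatch stage. These caps truncate the uncertainty set. Since a stored scenario may become impossible when the caps change, their AC&CG algorithm modifies C&CG [2] by storing the active constraints of the scenario. It needs at most seven iterations in their tests and is much faster than nested C&CG [3]. Their analysis, however, bounds the iterations only by the number of active sets.

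There are reasons to hope for a polynomial bound. All decisions are continuous, the dependence on them is a coordinatewise minimum, and a system often has only a few wind farms. This paper shows that these features do not suffice.

Earlier work is summarized in Table I. Wang et al. [4] curtail a ratio of the output instead of capping it. Zeng and Wang [5] give general algorithms for DDU, and Zhang, Su and Liu [6] show that DDU can make robust dispatch nonconvex. Nohadani and Sharma [7] prove NP-completeness for a static model. The closest results are those of Poss, Kurtz, Goerigk and Henke [8, Thm. 16] and Caprara, Carvalho, Lodi and Woeginger [9]. The former prove $\Sigma_2^p$-hardness of continuous two-stage problems when arbitrary polyhedra may describe the decisions, the uncertainty and the recourse. The latter prove $\Sigma_2^p$-completeness of bilevel knapsack problems with integer decisions. A single-bus dispatch problem offers neither arbitrary polyhedra nor integer decisions.

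**Table I. Related complexity results**

| Reference | Model | Result |
|---|---|---|
| [7] | Static, polyhedral DDU | NP-complete |
| [8] | Two-stage, continuous, general polyhedral DDU | $\Sigma_2^p$-hard |
| [9] | Bilevel knapsack, integer decisions | $\Sigma_2^p$-complete |
| Theorem 1 | RGD, one bus, one RG, unit budgets | $\Sigma_2^p$-complete |
| Theorem 2 | RGD, one bus, many RGs, unit budgets | $\Sigma_2^p$-hard to approximate within some constant |

This paper makes two contributions.

1) **Complexity of preparatory curtailment.** With unit budgets, caps turn a linear program into a $\Sigma_2^p$-complete problem, already for one RG. With many RGs, hardness persists for small data and a fixed relative tolerance. Curtailment by ratios remains polynomial under the same budgets.

2) **A lower bound for adaptive scenarios.** For one RG, exponentially many valid Lipschitz scenarios can be necessary, however they are selected. This matches the number of active sets up to a constant in the exponent.

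Section II states the model, and Section III gives the lower bounds. Section IV contains two small examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Mathematical Formulation

### A. Decision-dependent uncertainty set

Let $W^l=W^e-h$ and $W^u=W^e+h$, where $h\ge0$. For caps $\xi\in\Xi=[W^l,W^u]$, the uncertainty set of [1] is

$$
\begin{aligned}
\mathcal W(\xi)&=\{w:\ w_{jt}=\min\{W^e_{jt}+h_{jt}v_{jt},\ \xi_{jt}\},\ v\in U\},\\
U&=\Big\{v:\ |v_{jt}|\le1,\ \ \sum_j|v_{jt}|\le\Gamma_S,\ \ \sum_t|v_{jt}|\le\Gamma_T\Big\}.
\end{aligned}\tag{1}
$$

We speak of *unit budgets* when $\Gamma_S=\Gamma_T=1$. The surplus in period $t$ is $y_t=\sum_j(w_{jt}-W^e_{jt})$.

### B. Robust generation dispatch model

The commitments $I_{it}\in\{0,1\}$ and total loads $D_t$ are given. The pre-dispatch polytope $\mathbb X$ is defined by

$$
I_{it}P_i^l\le p_{it}-r^-_{it},\quad p_{it}+r^+_{it}\le I_{it}P^u_i,\quad 0\le r^\pm_{it}\le I_{it}R_i^\pm,\quad \sum_ip_{it}+\sum_jW^e_{jt}=D_t,
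$$

together with linear ramping and line-flow limits. The re-dispatch cost is $Q=\sum_tQ_t$, where

$$
\begin{aligned}
Q_t(x,w)=\min\ &\sum_i(d_i^+p^+_{it}+d_i^-p^-_{it})+\sum_j\psi_{jt}(\hat\xi_{jt})\\
\text{s.t. }&0\le p^\pm_{it}\le r^\pm_{it},\quad \hat\xi_{jt}\ge0,\quad \sum_i(p^-_{it}-p^+_{it})+\sum_j\hat\xi_{jt}=y_t,
\end{aligned}\tag{2}
$$

again subject to line-flow limits. Infeasibility has cost $+\infty$, and all cost coefficients are nonnegative.

As in [1], $\psi_{jt}$ interpolates $\hat\gamma_je^2$ linearly between given breakpoints, the first of which is $0$. Our lower bounds use only $\psi_{jt}(0)=0$ and $\psi_{jt}(e)\ge\hat\gamma_je^2$. They therefore hold for any such breakpoints and for the exact quadratic.

### C. Compact form

With $g(\xi)=\sum_{j,t}\gamma_j(W^u_{jt}-\xi_{jt})^2$, the problem is

$$
\mathrm{OPT}=\min_{x\in\mathbb X,\ \xi\in\Xi}\ c^\top x+g(\xi)+\max_{w\in\mathcal W(\xi)}Q(x,w).\tag{3}
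$$

Its decision version asks whether $\mathrm{OPT}\le\Theta$, for rational data encoded in binary. The class $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ is the second level of the polynomial hierarchy. Standard arguments show that three neighboring models are easy.

**Proposition 1.** On any network, problem (3) is equivalent to

(a) a linear program of polynomial size, if the budgets are unit and $\xi$ is fixed at $W^u$;

(b) a convex quadratic program of polynomial size, if the budgets are unit and caps are replaced by ratios $\alpha_{jt}\in[0,1]$ with a convex quadratic cost, so that $w_{jt}=\alpha_{jt}(W^e_{jt}+h_{jt}v_{jt})$;

(c) a convex quadratic program of polynomial size, if $N_w=\Gamma_S=1$ and $\Gamma_T\ge T$.

*Proof.* In (a) and (b), $Q$ is convex in $v$, and $U$ is the convex hull of the signed matchings between RGs and periods. Let $q^0_t$ be the value of $Q_t$ without deviation. Let $q^\pm_{jt}$ be its value when only RG $j$ deviates, with $v_{jt}=\pm1$. By bipartite matching duality, the worst-case cost is

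$$
\min\Big\{\sum_t\mu_t+\sum_j\lambda_j:\ \lambda\ge0,\ \ \mu_t\ge q_t^0,\ \ \mu_t+\lambda_j\ge q^\pm_{jt}\Big\}.
$$

This needs $T(2N_w+1)$ copies of (2), each linear in $(x,\alpha)$. In (c), $\mathcal W(\xi)$ is the box $[W^l,\xi]$, so two copies per period suffice. ∎

## III. Limits of Solution Algorithms

### A. Equivalent transformation

All our instances have unit budgets and one bus. Each is specified by half-widths $h_{jt}$, coefficients $\gamma_j$, and numbers $0\le A_t\le\theta_t$. Set $W^e=h$ and $D_t=\theta_t+\sum_jh_{jt}$, and install the following thermal units.

- One *priced* unit is always on. It has capacity $\max_tD_t$ and $d^-=1$.
- For each distinct value $A$ among the $A_t$, one *free* unit has capacity $A$. It is on exactly when $A_t=A$.

All other thermal cost coefficients and all minimum outputs are zero. Reserve and ramping limits equal the capacities, so they are redundant.

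Let $x^\circ$ run the free unit at $A_t$ and the priced unit at $\theta_t-A_t$, with their whole ranges offered as reserve. Then

$$
Q_t(x^\circ,w)\le(y_t-A_t)_+\qquad\text{whenever } w\ge W^l \text{ and } y_t\le\theta_t.\tag{4}
$$

In particular, $(x^\circ,W^e)$ is robust feasible, as [1] assumes. Define

$$
Y_t(\xi)=\max_{w\in\mathcal W(\xi)}y_t,\qquad F(\xi)=g(\xi)+\max_{w\in\mathcal W(\xi)}\sum_t(y_t-A_t)_+,
$$

$$
F_\zeta=\min\{F(\xi):\ \xi\in\Xi,\ Y_t(\xi)\le\theta_t+\zeta\ \text{ for all } t\}.
$$

**Proposition 2.** If $\zeta>0$ and $\hat\gamma_j=\hat\gamma\ge N_w\,g(W^e)/\zeta^2$ for all $j$, then $F_\zeta-T\zeta\le\mathrm{OPT}\le F_0$.

*Proof.* By (4), $\mathrm{OPT}\le F_0\le F(W^e)=g(W^e)$. Take an optimal solution, any scenario, and an optimal re-dispatch. The total real-time curtailment $E$ of any period satisfies $\hat\gamma E^2/N_w\le g(W^e)$, so $E\le\zeta$.

The two committed units can be lowered by at most $\theta_t$ together, and the free one by at most $A_t$. Hence $y_t\le\theta_t+\zeta$ and $Q_t\ge(y_t-A_t)_+-\zeta$. ∎

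### B. Computational complexity

**Theorem 1.** The decision version of (3), with piecewise-linear $\psi$, is $\Sigma_2^p$-complete. It remains so with one bus, one RG, two thermal units that are always on, and unit budgets.

Membership is proved in Appendix A and hardness in Appendix B. The reduction uses the temporal budget for two purposes. It makes the worst case solve a subset-sum problem, and it penalizes any schedule whose continuous caps do not encode a binary string.

That reduction uses exponentially large numbers. The next theorem, proved in Appendix C, avoids them by using many RGs.

**Theorem 2.** There is a constant $\varepsilon_0>0$ such that it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le\Theta$ from $\mathrm{OPT}\ge(1+\varepsilon_0)\Theta$, where $\Theta>0$ is given. This holds with one bus, at most nine thermal units and unit budgets, with $N_w$ and $T$ part of the input. The coefficient $\hat\gamma$ is a polynomially bounded integer. All other prices, and all forecasts, half-widths, loads and capacities, come from a fixed finite set.

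**Corollary 1.** Consider algorithms that run in polynomial time apart from calls to an exact solver for mixed-integer linear or convex quadratic programs. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, none of them computes OPT on the instances of Theorem 1. Nor does any compute bounds $LB\le\mathrm{OPT}\le UB<(1+\varepsilon_0)LB$ on those of Theorem 2.

*Proof.* The solver can be simulated with an NP oracle [12]. Either algorithm would thus give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. ∎

### C. Master problem

A *scenario rule* is a map $\phi$ from caps to RG outputs. It is *valid* if $\phi(\xi)\in\mathcal W(\xi)$ for all $\xi\in\Xi$. Valid rules $\phi^1,\dots,\phi^J$ give the lower bound

$$
LB=\min_{x\in\mathbb X,\ \xi\in\Xi}\ c^\top x+g(\xi)+\max_{k\le J}Q(x,\phi^k(\xi)).\tag{5}
$$

For one RG, we measure Lipschitz constants in the norm $\|w\|=\sum_t|w_t|/h_t$.

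**Theorem 3.** For all integers $n,L\ge1$ there is an instance with one bus, one RG, four thermal units, unit budgets and $T=15n+10$ that has the following properties. Its optimal value is bounded by a fixed polynomial in $n$ and $L$. Every master problem (5) with fewer than $2^n$ valid $L$-Lipschitz rules satisfies

$$LB\le\mathrm{OPT}-\frac1{8n+4}.$$

The proof is in Appendix D. Without caps, $2T$ scenarios suffice on the same instance. The theorem bears on both algorithms tested in [1].

1) **Nested C&CG.** Its rules $\phi(\xi)=\min\{\hat w,\xi\}$ are valid and 1-Lipschitz.

2) **AC&CG.** Its rules solve $4T$ independent active constraints for four variables per period, with the binary variables fixed. The output is then clipped to $[W^l,\xi]$, which is how [1] illustrates its projection. After each period's variables are divided by $h_t$, all coefficients are $0$ or $\pm1$, and only the temporal budget links periods. So every period has four active constraints of its own, except possibly one that has three and is determined by the budget. The system is block triangular with nonsingular $4\times4$ diagonal blocks. Its solution is therefore Lipschitz with an absolute constant, and clipping adds at most one to that constant.

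Thus, with a tolerance below $1/(8n+4)$, AC&CG either takes at least $2^n$ iterations or stops with an invalid rule in its master problem. Section IV-B shows that its rules can be invalid. Since there are $2^{O(T)}$ active sets, the exponent in Theorem 3 has the best possible order for this algorithm.

## IV. Illustrative Examples

### A. Two caps that form a switch

Take one period, two RGs, $h=(2,1)$, $\gamma=(5,4)$ and $\theta=3/2$. Write the normalized caps $(\xi_j-W^e_j)/h_j$ as $u,\bar u\in[-1,1]$. We minimize $g=20(1-u)^2+4(1-\bar u)^2$ subject to $Y\le3/2$.

If $u\le1/2$, then $g\ge5$, with equality only at $(1/2,1)$.

If $u>1/2$, the scenario $v=(u,1-u)$ gives $2u+\min\{1-u,\bar u\}\le3/2$. This forces $2(1-u)+(1-\bar u)\ge3/2$. By Cauchy–Schwarz, $g\ge5$, with equality only at $(2/3,1/6)$.

Both points have $Y=3/2$, so they are the only two minimizers. At the first the budget limits the surplus, and at the second the caps do. Appendix C uses this choice as a Boolean variable.

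### B. An invalid active-set rule

Take one RG, $T=3$, unit budgets and $W^e_t=h_t=1$. At $\xi=(4/3,4/3,2)$, the vertex $w=(4/3,4/3,4/3)$ is determined by $w_1=\xi_1$, $w_2=\xi_2$ and $w_1+w_2+w_3=4$.

At $\xi=(2,2,2)$ these equations give $w=(2,2,0)$. Clipping leaves this point unchanged, but it needs three units of budget. The validity of clipped rules, which the proof of Lemma B1(a) in [1] uses, therefore does not hold in general. None of our theorems relies on that lemma.

## V. Conclusion

This paper studied the worst-case cost of solving RGD with preparatory caps and unit budgets. The findings are as follows.

1) Caps make the problem $\Sigma_2^p$-complete for a single RG, whereas curtailment by ratios leaves it polynomial.

2) With many RGs, hardness persists at a fixed relative tolerance.

3) Valid Lipschitz scenarios cannot avoid exponentially large master problems, even for one RG.

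The instances are artificial. They have free reserves and a very high real-time curtailment penalty, and the constant $\varepsilon_0$ is small and was not optimized. The results are thus compatible with the short runs reported in [1], but a guarantee of such runs would need further assumptions on the data.

## Appendix

### A. Membership in $\Sigma_2^p$

Fix the signs of the $v_{jt}$ and the smaller term of each minimum in (1). The pairs $(v,w)$ with this pattern form a polytope whose right-hand side is affine in $\xi$. Since $Q(x,\cdot)$ is convex, the worst case occurs at a feasible basic solution of one such polytope. Each basic solution is an affine function of $\xi$ with coefficients of polynomial size. By duality, $Q(x,w)\le\eta$ is a finite system of linear inequalities, each of polynomial size.

Hence the set

$$E=\{(x,\xi,\eta)\in\mathbb X\times\Xi\times\mathbb R:\ Q(x,w)\le\eta\ \text{ for all } w\in\mathcal W(\xi)\}$$

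is a union of cells of a finite arrangement of hyperplanes, each of polynomial size. It is closed, being an intersection of closed sets over $v\in U$. So it is the union of the closures of these cells.

On each closure, the convex quadratic $c^\top x+g(\xi)+\eta$ is bounded below and attains its minimum. By Carathéodory's theorem, a minimizer has KKT multipliers supported on polynomially many constraints. Require these constraints to be tight and all other multipliers to vanish. The KKT conditions then define a nonempty polyhedron by inequalities of polynomial size, and it contains a point of polynomial size [13, Ch. 10].

We may therefore guess an optimal $(x,\xi,\eta)$ and check its first-stage feasibility and its value. We then verify, for all patterns and bases, that the basic solution is infeasible or satisfies $Q\le\eta$. Each check is a linear program. ∎

### B. Proof of hardness in Theorem 1

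We reduce from Subset-Sum-Interval, which is $\Sigma_2^p$-complete [10] and is also the starting point of [9]. Its input consists of positive integers $q_1,\dots,q_k$, $R$ and $n\le k$. It asks whether some integer in $[R,R+2^n)$ is not a subset sum of the $q_l$.

Call $\sigma\in\{0,1\}^n$ *covered* if $R+\sum_i2^{i-1}\sigma_i$ is a subset sum. For a vector $e$ and a set $S$, write $e(S)=\sum_{t\in S}e_t$.

**Periods.** The *core* periods are $a_i,\bar a_i,f_i$ for $1\le i\le n$, together with $f_0,f_*$ and $o_1,\dots,o_k$. The periods $a_i$ and $\bar a_i$ are called *live*. Using the same symbols for membership indicators, call a set of core periods *legal* if

$$f_0+f_*+\sum_{i=1}^nf_i=1,\tag{B.1}$$

$$\sum_{i=1}^n i^{\ell}\,(a_i+\bar a_i-2f_i-f_*)=0\qquad(\ell=0,1,2),\tag{B.2}$$

$$\sum_{l=1}^kq_lo_l=Rf_*+\sum_{i=1}^n2^{i-1}(\bar a_i-f_i).\tag{B.3}$$

Let $Z_\sigma=\{a_i:\sigma_i=0\}\cup\{\bar a_i:\sigma_i=1\}$. We use three facts, in which $i\ge1$.

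- The sets $\{f_0\}$ and $\{f_i,a_i,\bar a_i\}$ are legal.
- A legal set containing $f_i$ has live part $\{a_i,\bar a_i\}$. Indeed, it has two live periods, whose indices have sum $2i$ and sum of squares $2i^2$.
- A legal set containing $f_*$ has $n$ live periods. One with live part $Z_\sigma$ exists exactly when $\sigma$ is covered.

Move all variables to the left in the five equations. Choose a base that exceeds, for each equation, the sum of the absolute values of its coefficients and right-hand side. Adding the equations with successive powers of this base gives one integer equation $\omega(S)=\Omega$ with the same 0/1 solutions.

**Data.** Let $N=4n+2$ and $\epsilon=1/(50N)$. Put $\bar s_t=2$ for each $a_i$, $\bar s_t=1$ for each $\bar a_i$, and $\bar s_t=N$ otherwise. The analysis covers two choices of integer sizes:

$$\text{(I) } m_t=N/\bar s_t,\qquad\qquad\text{(II) } m_t=1.$$

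Let $m^*=\max_tm_t$ and $K=4\sum_{t\text{ core}}m_t+(m^*-1)/\epsilon$. Add $K$ *padding* periods with $\omega_t=0$, $\bar s_t=N$ and $m_t=1$. Take an integer $M\ge100(N+|\Omega|+\sum_t|\omega_t|)/\epsilon$, and set

$$\nu_t=Mm_t+\omega_t,\qquad \bar\nu=MK+\Omega.$$

Call a set $S$ of periods *exact* if $\nu(S)=\bar\nu$. This means $m(S)=K$ and $\omega(S)=\Omega$. So exact sets have legal core parts, and every legal set can be padded to an exact set.

Let $(\pi_t,\beta_t)$ be $(4,3)$ for $f_1,\dots,f_n$, $(1,0)$ for $f_*$, and $(0,0)$ otherwise. Define

$$
\begin{gathered}
B=M\bar\nu,\qquad b_t=M\nu_t+\beta_t,\qquad \kappa_t=N\nu_t+\pi_t,\\
A_t=(1-\epsilon/2)\,\bar s_tm_tM^2,\qquad \theta_t=A_t+\kappa_t,\qquad s_t=\theta_t/b_t,\\
h_t=s_tB,\qquad \gamma=\frac1{2N(1-\epsilon)^2(B-b_{\max})}.
\end{gathered}
$$

Under (I) all $A_t$ are equal, so there are two thermal units. Under (II) there are four.

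**Estimates.** Both $|b_t-m_tM^2|$ and $|B-KM^2|$ are at most $\epsilon M^2/100$. Also $0<\kappa_t/b_t\le2N/M\le\epsilon/50$. Therefore

$$(1-\epsilon)\bar s_t\le s_t\le\bar s_t.\tag{B.4}$$

The choice of $K$ gives $B-b_{\max}\ge KM^2/2$ and $b_{\max}-b_{\min}+2\le2\epsilon KM^2$. Hence $B-b_{\min}+2\le(1+4\epsilon)(B-b_{\max})$.

Write the caps as $\xi_t=W^e_t+s_t(b_t-z_t)$. Then $Y_t\le\theta_t$ means $z_t\ge0$, and

$$g(\xi)=g_0+\sum_t\gamma s_t^2\big(2(B-b_t)+z_t\big)z_t,$$

where $g_0$ is the value at $z=0$. Since $(1+4\epsilon)/(1-\epsilon)^2\le1+7\epsilon$, we obtain

$$\frac1N\sum_t\bar s_t^2z_t\ \le\ g(\xi)-g_0\ \le\ \frac{1+7\epsilon}N\sum_t\bar s_t^2z_t.\tag{B.5}$$

The left inequality holds for all $z\ge0$, and the right one for $0\le z\le4$. A scenario $v\in U$ gives

$$y_t-A_t=\kappa_t-s_te_t,\qquad e_t=\max\{z_t,\ b_t-Bv_t\}.\tag{B.6}$$

Call $\sum_t(y_t-A_t)_+$ the *cost* of the scenario. Put $F^\circ=g_0+N\bar\nu+4n/N$.

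Define the schedule $\xi^\sigma$ by $z_{a_i}=1$ if $\sigma_i=1$, by $z_{\bar a_i}=4$ if $\sigma_i=0$, and by $z_t=0$ elsewhere. Its live periods with $z_t=0$ form $Z_\sigma$. By (B.5),

$$g(\xi^\sigma)\le g_0+4n/N+7\epsilon.\tag{B.7}$$

**Lemma B1.** Suppose a scenario at $\xi^\sigma$ costs more than $N\bar\nu+4\epsilon$. Then $\sigma$ is covered. Moreover, $e_t<1$ for $t\in Z_\sigma$, and $e_t\ge M+1$ for every other live $t$.

*Proof.* Let $S=\{t:y_t>A_t\}$. The cost is $N\nu(S)+\pi(S)-\sum_{S}s_te_t$. Here $\pi(S)<N$, and the temporal budget gives $e(S)\ge b(S)-B$.

If $\nu(S)<\bar\nu$, the cost is at most $N\bar\nu$. If $\nu(S)=\bar\nu+d$ with $d\ge1$, then $e(S)\ge Md$, and the cost is at most $N\bar\nu+2Nd-(1-\epsilon)Md<N\bar\nu$. Thus $S$ is exact, and

$$(1-\epsilon)\sum_{t\in S}\bar s_te_t<\pi(S)-4\epsilon.\tag{B.8}$$

This excludes $f_0\in S$, since then $\pi(S)=0$.

Suppose $f_i\in S$ with $i\ge1$. Then $a_i,\bar a_i\in S$, $\pi(S)=4$ and $e(S)\ge3$. If $\sigma_i=1$, then $\sum_S\bar s_te_t\ge e(S)+e_{a_i}\ge4$. If $\sigma_i=0$, then $\sum_S\bar s_te_t\ge e_{\bar a_i}\ge4$. Both contradict (B.8).

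So $f_*\in S$ and $\sum_S\bar s_te_t<1$. Every live period outside $Z_\sigma$ has $\bar s_te_t\ge2$, so the $n$ live periods of $S$ are those of $Z_\sigma$. Hence $\sigma$ is covered, and $e_t<1$ on $Z_\sigma$. The other live periods lie outside $S$, so they have $e_t\ge\kappa_t/s_t\ge3\nu_t\ge M+1$. ∎

**Lemma B2.** If every $\sigma$ is covered, then $F_0\ge F^\circ+1/N$.

*Proof.* Take any caps with $z\ge0$, possibly below the forecast. Write $z_i=z_{a_i}$, $\bar z_i=z_{\bar a_i}$ and $\rho_i=4z_i+\bar z_i-4$. Let $V$ be the largest scenario cost, and put

$$\eta=V-N\bar\nu+N\sum_{t\text{ not live}}z_t.$$

By (B.5), $F(\xi)\ge F^\circ+\eta+\frac1N\sum_i\rho_i$. For any exact set $S$ and any scenario with $Bv_t=b_t$ on the non-live part of $S$, (B.4) and (B.6) give

$$\eta\ge\pi(S)-\sum_{t\in S\text{ live}}\bar s_te_t.$$

We apply this three times, always with $v=0$ outside $S$.

First pad $\{f_0\}$ and take $Bv_t=b_t$ on $S$. This uses the budget exactly and gives $\eta\ge0$.

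Next pad $\{f_i,a_i,\bar a_i\}$, for which $b(S)=B+3$. Starting from $Bv_t=b_t$, lower $Bv_{a_i}$ by $\min\{z_i,3\}$ and $Bv_{\bar a_i}$ by $(3-z_i)_+$. The budget is met, and

$$\eta\ge4-2z_i-\max\{\bar z_i,\,3-z_i\}=\min\Big\{2z_i-\rho_i,\ \frac{\bar z_i-\rho_i}4\Big\}.$$

Set $\sigma_i=0$ if $2z_i\le\eta+\rho_i$. Otherwise $\bar z_i\le4\eta+\rho_i$, and we set $\sigma_i=1$. Since $\eta\ge0$,

$$\sum_{t\in Z_\sigma}\bar s_tz_t\le4n\eta+\sum_i\rho_i.$$

Finally, as $\sigma$ is covered, some exact set contains $f_*$ and has live part $Z_\sigma$. Taking $Bv_t=b_t$ on it gives $\eta\ge1-4n\eta-\sum_i\rho_i$. Hence $N\eta+\sum_i\rho_i\ge1$. ∎

To finish, define $\zeta$ by $\zeta\,(T+2\gamma\sum_th_t)=1/(4N)$, and choose $\hat\gamma$ as in Proposition 2. Suppose a cap exceeds $W^e_t+\theta_t$ by at most $\zeta$. Lowering it to that value raises $g$ by at most $2\gamma h_t\zeta$ and raises no surplus. So $F_\zeta\ge F_0-2\gamma\zeta\sum_th_t$, and Proposition 2 gives $F_0-1/(4N)\le\mathrm{OPT}\le F_0$.

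With (B.7) and the two lemmas, we conclude that

$$
\begin{aligned}
\text{some }\sigma\text{ is not covered}\ &\Longrightarrow\ \mathrm{OPT}\le F^\circ+11\epsilon<F^\circ+\tfrac1{4N},\\
\text{every }\sigma\text{ is covered}\ &\Longrightarrow\ \mathrm{OPT}\ge F^\circ+\tfrac3{4N}.
\end{aligned}\tag{B.9}
$$

Use choice (I), the smallest admissible $M$, and $\Theta=F^\circ+1/(2N)$. All data are rational and computable in polynomial time. ∎

### C. Proof of Theorem 2

For a CNF formula with $m$ clauses and two groups of variables $\sigma,\tau$, let $\mathrm{sat}(\sigma,\tau)$ count the satisfied clauses. Put $\mathrm{val}=\min_\sigma\max_\tau\mathrm{sat}(\sigma,\tau)$. Haviv, Regev and Ta-Shma [11] prove the following for some constants $\Delta\ge3$ and $\epsilon'>0$. For 3-CNF formulas in which every variable occurs at most $\Delta$ times, it is $\Pi_2^p$-hard to distinguish $\mathrm{val}=m$ from $\mathrm{val}\le(1-\epsilon')m$.

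Replace the occurrences of each repeated $\tau$-variable by distinct copies, joined by a cycle of implications. This at most quadruples the number of clauses. Inconsistent copies violate a cycle clause and affect at most $\Delta$ original clauses. We may thus assume that clauses have at most three literals and each $\tau$-literal occurs at most twice, with a rational gap $0<\epsilon_1\le\epsilon'/(4\Delta)$.

**Construction.** The uncertainty will select consistent literals in distinct clauses, as in Karp's reduction to Clique [14]. Create

- RGs $i^+$ and $i^-$ for the two literals of each $\sigma_i$;
- one RG for each clause;
- one *conflict* RG for each pair of opposite occurrences of a $\tau$-variable.

Let $H_j=4$ for the RGs $i^+$ and $H_j=5$ otherwise. Put $\gamma_j=20\Lambda/H_j$, where the constant $\Lambda$ is chosen below. Let $\delta=1/(6\Delta)$ and $\kappa=\delta/(3\Delta)$.

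Each period involves a set $J$ of at most three RGs, and $h_{jt}=0$ outside $J$. A period of *level* $\ell$ has $h_{jt}=H_j$ on $J$ and $\theta_t=\ell\sum_JH_j$. There are three kinds of period.

- Each $\sigma_i$ has a *switch*, with $J=\{i^+,i^-\}$, half-widths $(2,1)$ and $\theta_t=3/2$.
- Each RG $j$ has a *sink*, with $J=\{j\}$. Its level is $1/3$ for $i^+$, $1/2$ for $i^-$, and $1-\delta$ otherwise.
- Each literal occurrence has a *gate* of level $\delta$. It involves the clause RG, together with the RG of its $\sigma$-literal or the at most two conflict RGs of its $\tau$-occurrence.

Set $A_t=\theta_t-\kappa$ for gates and $A_t=\theta_t-\Delta\kappa$ otherwise. The $A_t$ take at most eight values. Also $N_w\le10m$ and $T\le16m$.

Write $u_j=(\xi_{jt}-W^e_{jt})/h_{jt}$ for $j\in J$. The *nominal* caps of a sink or gate are $u\equiv\ell$. Those of a switch are $(1/2,1)$, meaning $\sigma_i=1$, and $(2/3,1/6)$, meaning $\sigma_i=0$. Denote the resulting schedule by $\xi^\sigma$, and the curtailment cost of period $t$ by $g_t$. Both $g_t$ and $Y_t$ are continuous functions of that period's caps alone.

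**Lemma C1.** The minimizers of $g_t$ subject to $Y_t\le\theta_t$ are exactly the nominal caps.

*Proof.* For a switch, see Section IV-A. Otherwise $g_t=20\Lambda\sum_JH_j(1-u_j)^2$. Where $\sum_J(u_j)_+\le1$ we have $Y_t=\sum_JH_ju_j$, and Jensen's inequality makes $u\equiv\ell$ the unique minimizer.

Elsewhere, at least two caps are positive, so the period is a gate. If no cap is negative, then $Y_t\ge4>\theta_t$. So there are three RGs, all with $H_j=5$, and one cap is negative, say $u_3$. Then $Y_t=5(1+u_3)\le15\delta$, which gives $(1-u_3)^2\ge(11/6)^2>3$. This costs more than the nominal caps. ∎

**Lemma C2.** We have $F(\xi^\sigma)=C_0+\kappa\max_\tau\mathrm{sat}(\sigma,\tau)$, where $C_0=O(m)$ does not depend on $\sigma$.

*Proof.* Let $C_0$ be the nominal curtailment cost plus $\Delta\kappa$ for each sink and switch.

Given $\tau$, select one true occurrence in each satisfied clause. Set $v_{jt}=\ell$ on $J$ in all sinks and selected gates. In switch $i$, use $(1/2,1/2)$ if $\sigma_i=1$ and $(2/3,1/6)$ otherwise. Set all other entries to zero. After its switch and sink, the RG of a true $\sigma$-literal has at least $1/6=\Delta\delta$ of its budget left, and that of a false one has zero left. Each clause or conflict RG serves at most one selected gate. So $v\in U$, and all these periods reach $y_t=\theta_t$. This proves "$\ge$".

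Conversely, fix $v\in U$ and call a period *active* if $y_t>A_t$. An active period contributes at most $\theta_t-A_t$. Call an active gate *sound* if all sinks and switches of its RGs are active. An inactive sink or switch forfeits $\Delta\kappa$ and shares an RG with at most $\Delta$ gates. Hence the total cost is at most $C_0$ plus $\kappa$ times the number of sound gates.

In an active sink or gate, each RG has $v_{jt}>\ell-\Delta\kappa$. In an active switch, the RG of the false literal has $v_{jt}>1/2-\Delta\kappa$ if it is $i^-$, and $v_{jt}>2/3-\Delta\kappa$ if it is $i^+$.

Suppose a sound gate used a false $\sigma$-literal, or two sound gates shared a clause or conflict RG. Then one RG would spend more than $1+\delta-3\Delta\kappa=1$, which is impossible. So sound gates lie in distinct clauses, and a single $\tau$ makes all their literals true. ∎

It remains to round arbitrary caps. Let $\mu=\kappa\epsilon_1/64$. Let $d_t(u)$ be the $\ell_1$-distance to the nearest nominal caps of period $t$, and let $g_t^*$ be their cost.

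By Lemma C1, $(g_t-g_t^*)/\Lambda$ is bounded away from zero on the compact set $\{Y_t\le\theta_t,\ 5d_t\ge\mu\}$. So for a large integer $\Lambda$,

$$g_t(u)-g_t^*>5d_t(u)-\mu\tag{C.1}$$

holds whenever $Y_t\le\theta_t$. The set on which (C.1) fails is compact. Hence (C.1) also holds whenever $Y_t\le\theta_t+\zeta$, for some rational $0<\zeta\le\mu$. There are finitely many types of period, so $\Lambda$ and $\zeta$ are absolute constants.

For each fixed $v\in U$, moving to the nearest nominal caps changes $y_t$ by at most $5d_t$. Thus (C.1) gives $F_\zeta\ge\min_\sigma F(\xi^\sigma)-\mu T$. Proposition 2, with an integer $\hat\gamma=O(m^2)$, and Lemma C2 now yield

$$C_0+\kappa\,\mathrm{val}-\kappa\epsilon_1m/2\ \le\ \mathrm{OPT}\ \le\ C_0+\kappa\,\mathrm{val}.$$

Put $\Theta=C_0+\kappa(1-\epsilon_1)m$. If $\mathrm{val}\le(1-\epsilon_1)m$, then $\mathrm{OPT}\le\Theta$. If $\mathrm{val}=m$, then $\mathrm{OPT}\ge\Theta+\kappa\epsilon_1m/2$. Since $\Theta=O(m)$, the relative gap is at least a positive constant. ∎

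### D. Proof of Theorem 3

Use the construction of Appendix B with choice (II), omitting the periods $o_l$ and equation (B.3). Every set $\{f_*\}\cup Z_\sigma$ is then legal, so the analysis applies with every $\sigma$ covered.

There are $3n+2$ core periods and $4(3n+2)$ padding periods. Take the smallest admissible $M\ge5nL$. The four remaining equations have polynomially bounded coefficients. Hence $M$, and with it $\mathrm{OPT}\le g_0+\sum_t\kappa_t$, is polynomially bounded in $n$ and $L$.

Say that a valid rule $\phi$ *excludes* $\sigma$ if the scenario $\phi(\xi^\sigma)$ costs more than $N\bar\nu+4\epsilon$. Suppose $\phi$ excludes two distinct strings $\sigma,\sigma'$. Apply Lemma B1 to a period in $Z_\sigma\setminus Z_{\sigma'}$. With (B.6), it gives

$$\|\phi(\xi^\sigma)-\phi(\xi^{\sigma'})\|>M/B\ge5nL/B\ge L\,\|\xi^\sigma-\xi^{\sigma'}\|.$$

So an $L$-Lipschitz rule excludes at most one string. This count of one cut per corner of a cube follows the example of Chvátal, Cook and Hartmann [15].

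With fewer than $2^n$ rules, some $\sigma$ is not excluded. Evaluating (5) at $(x^\circ,\xi^\sigma)$ and using (4) and (B.7) gives $LB\le F^\circ+11\epsilon<F^\circ+1/(4N)$. By (B.9),

$$\mathrm{OPT}-LB\ge\frac1{2N}=\frac1{8n+4}.\qquad∎$$
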